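# Exact Continuous Pricing of a Fixed Number of Products in Almost Linear Expected Time under Smooth Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uncapacitated choice-based pricing problem (CPP), in which $J$ prices are optimized against $M=NR$ simulated customers ($N$ individuals and $R$ draws) whose utilities are linear in price. The breakpoint exact algorithm of Haering, Legault, Torres, Ljubić and Bierlaire solves it in time $O(J!\,M^J\log M)$. We give a Spatial Branch and Bound algorithm that returns an exact optimum on every input and, for fixed $J$ and $\epsilon>0$, runs in expected time $O(M^{1+\epsilon})$. The expectation is over independent simulation draws. The bound requires a positive, smooth and rapidly decaying error density, together with mild bounds on the model parameters. For a fixed population, these conditions cover logit, probit and mixed logit models whose price coefficients have finite moments of all orders. Nothing is assumed about the shape of the expected revenue. For arbitrary inputs with $M\ge J^2$, we lower the worst-case bound to $O(J^2M^J\log M/J!)$. We also show that, under the Exponential Time Hypothesis, the worst-case exponent cannot be $o(J)$.

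**Keywords:** discrete choice models, optimal pricing, exact algorithms, Spatial Branch and Bound, average-case complexity

## 1 Introduction

A supplier of substitutable products has to set their prices jointly, since each price moves the demand for all of them. Random utility models such as the mixed logit describe these effects well, but their choice probabilities have no closed form. Paneque et al. (2021) therefore replace each of $N$ individuals by $R$ simulated copies with deterministic utilities. The resulting revenue is a discontinuous function of the prices, and an accurate simulation needs a large number $M=NR$ of customers.

Haering et al. (2023) solve this problem with the breakpoint exact algorithm (BEA), whose running time is $O(J!\,M^J\log M)$ (their Propositions 4.1 and 4.2). They also propose Branch and Bound methods based on McCormick relaxations, without a complexity guarantee. Haering et al. (2025) add capacities, heuristics and valid inequalities. For fixed $J$, one can also construct the arrangement of all indifference hyperplanes in time $O(M^J)$ (Edelsbrunner et al., 1986), which leaves the exponent unchanged.

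When all price coefficients are equal, the simulated problem is unit-demand envy-free pricing (Guruswami et al., 2005). Hartline & Koltun (2005) give fast approximation schemes for a constant number of items. For finite logit mixtures with a bounded number of segments and segment-independent price coefficients, approximation schemes are due to van de Geer & den Boer (2022) and Pham & Mai (2026). Zhu et al. (2026) treat finite mixtures on discrete price grids by integer programming. These works do not give exact solutions of the simulated problem with continuous prices.

To our knowledge, no exact algorithm for the general simulated problem was known with an exponent below $J$, even in expectation over the draws. We prove three results.

1. For independent draws from a smooth model (Assumption 1), and for fixed $J$ and $\epsilon>0$, the problem can be solved exactly in expected time $O(M^{1+\epsilon})$ (Theorem 5.5). This is the main result. The exponent $J$ is replaced by one arbitrarily close to that of reading the input. The assumption affects only the running time, and the output is optimal for every sample.
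2. On every instance with $M\ge J^2$, the problem can be solved in time $O(J^2M^J\log M/J!)$ (Proposition 4.3). This improves the BEA bound by the factor $((J-1)!)^2$.
3. Under the Exponential Time Hypothesis, no algorithm has worst-case time $g(J)M^{o(J)}$ with $g$ computable (Proposition 4.4). Under that hypothesis, the first result therefore has no worst-case counterpart.

The main result rests on two facts. First, the simulation noise confines the near-optimal prices to a few small boxes, even when the expected revenue is flat. This is in the spirit of the winner gap of Beier & Vöcking (2006), and of Grill et al. (2018), who approximately maximize a one-dimensional Brownian motion by bounding its number of near-optimal points. Second, the best revenue in a box can be certified in almost linear time, with an error comparable to the noise. For this we combine the sparse grids of Smolyak (1963) with the quadratic identity behind the transform of Bluestein (1970).

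Section 2 defines the problem and the sampling model, and Section 3 derives the properties of sampled instances. Section 4 treats the worst case. Section 5 develops the Spatial Branch and Bound algorithm, and Section 6 concludes.

## 2 Problem definition

A supplier prices $J\ge2$ products within the box $P=\prod_i[p_i^L,p_i^U]$, where $0\le p_i^L<p_i^U$. Let $w_i=p_i^U-p_i^L$ and $\bar p=\max_i p_i^U$. Each pair of an individual and a draw is a simulated customer $m\in\{1,\dots,M\}$, where $M\ge2$, with a given choice set $C_m\subseteq\{1,\dots,J\}$.

As in Haering et al. (2023), the competitors are merged into an opt-out alternative $0$, which has price $p_0=0$ and is available to everyone. After subtracting its utility, we have

$$U_{0m}=0,\qquad U_{im}(p)=c_{im}+\beta_{im}p_i,\quad \beta_{im}<0\qquad(i\in C_m).$$

The *reservation price* of product $i$ is $v_{im}=c_{im}/|\beta_{im}|$. For products outside $C_m$ we set $U_{im}=v_{im}=-\infty$. We write $\|\beta_m\|=\max_{i\in C_m}|\beta_{im}|$.

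At a price vector $p$, order the alternatives lexicographically by $(p_i,i)$. Each customer chooses the last alternative of maximum utility. This is the optimistic rule of the BEA, under which ties go to the higher price. If $D_j(p)$ customers choose $j$, the CPP is, up to the factor $1/R$,

$$F^*=\max_{p\in P}F(p),\qquad F(p)=\sum_{j=1}^Jp_jD_j(p).$$

An alternative that is not best at $p$ is not best near $p$. Hence $F$ is upper semicontinuous and attains its maximum on every closed box. Running times count arithmetic operations and comparisons on real numbers.

The expected running time is analyzed under the following model. Recall that a Schwartz function is smooth and decays, with all its derivatives, faster than any power.

**Assumption 1.** *The simulated customers are independent, and $c_{im}=\mu_{im}+e_{im}$. The vector $e_m\in\mathbb R^J$ is independent of $(\mu_m,\beta_m)$ and has a positive Schwartz density $f$. For some constants $K,K_1,K_2,\dots$:*

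1. *$\mathbb E\|\beta_m\|^r\le K_r$ for all $m$ and all integers $r\ge1$.*
2. *For each $m$, with probability at least $1/2$, we have $|\mu_{im}|\le K$ and $1/K\le|\beta_{im}|\le K$ for all $i\in C_m$.*
3. *Every product belongs to at least $M/K$ choice sets.*

For independent standard Gumbel errors, let $e_m$ be the errors of the controlled products. For errors with a common nondegenerate normal law, let $e_m$ be their residuals after regression on the competitors' errors. Everything else, including random coefficients drawn independently of the errors, goes into $(\mu_m,\beta_m)$.

If the population is fixed and $R$ grows, conditions 2 and 3 hold for some $K$ as soon as each product is available to someone. Condition 1 holds for constant, negative lognormal and truncated normal price coefficients. The assumption also allows $N$ to grow, even with $R=1$.

Under Assumption 1, constants may depend on $J$, $P$, $f$, $K$, the $K_r$ and a degree $k$ chosen in Section 5. They never depend on $N$ or $R$, so we may take $M$ large. A bound holds *with high probability* (w.h.p.) if its failure probability can be made smaller than any prescribed power of $1/M$ by adjusting its constant. Polynomially many such bounds hold simultaneously w.h.p. All our concentration estimates come from Bernstein's inequality: a sum of independent variables in $[-1,1]$ with total variance at most $V$ is w.h.p. within $O(\sqrt{V\log M}+\log M)$ of its mean.

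## 3 Problem properties

For $h\in\{1,\frac12,\frac14,\dots\}$, cut each side of $P$ into $1/h$ equal closed intervals. The products of these intervals are the *$h$-boxes*. We use three further terms.

- A vector $p\in P$ is *$\eta$-optimal* if $F(p)\ge F^*-\eta$.
- A customer is *active* in a box if two of their available alternatives have equal utility somewhere in it. All other customers make the same choice throughout the box.
- Customer $m$ is a *captive* of $j$ if $v_{jm}\ge0$ and $v_{im}<0$ for all products $i\ne j$. Such a customer pays $p_j\mathbf 1[p_j\le v_{jm}]$ at every $p\in P$.

### 3.1 Consequences of smooth errors

**Lemma 3.1.** *Under Assumption 1, the following hold.*

*(a) The partial derivatives of $\mathbb ED_j(p)$ of any fixed order are $O(M)$.*

*(b) For $p\in\mathbb R^J$, $j\in C_m$, a nonempty set $I\subseteq(C_m\cup\{0\})\setminus\{j\}$ and numbers $\delta_i>0$,*

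$$\mathbb P\big(|U_{jm}(p)-U_{im}(p)|\le\delta_i\|\beta_m\|\ \ \forall i\in I\big)=O\Big(\prod_{i\in I}\delta_i\Big).$$

*In particular, a customer is active in a given $h$-box with probability $O(h)$.*

*(c) There is a constant $\kappa>0$ such that, for $j\in C_m$, the measure $\mathbb P(m\text{ is a captive of }j,\ v_{jm}\in\cdot\,)$ has a density $\rho_{jm}\ge\kappa$ on $[0,\bar p+1]$.*

*Proof.* Condition on $(\mu_m,\beta_m)$.

(a) Ties have probability zero. The probability that $m$ chooses $j$ is therefore the integral, over a fixed cone, of $f$ translated by $(\mu_{im}+\beta_{im}p_i)_{i\in C_m}$. All derivatives of $f$ are integrable, so the derivatives of order $r$ in $p$ are $O(\|\beta_m\|^r)$. By condition 1 we may differentiate under the expectation. Summing over $m$ gives the claim.

(b) Put $e_{0m}=0$. The vector $(e_{jm}-e_{im})_{i\in I}$ is a surjective linear image of $e_m$, so its density is a Schwartz function and is bounded. The conditional probability is thus $O(\|\beta_m\|^{|I|}\prod_i\delta_i)$, and we apply condition 1. If two utilities agree somewhere in an $h$-box, they differ by at most $2\bar ph\|\beta_m\|$ at its lower corner. This gives the last claim.

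(c) On the event in condition 2, the conditional density of $(v_{im})_{i\in C_m}$ is bounded below on $[-1,\bar p+1]^{C_m}$, because the marginals of $f$ are positive and continuous. Integrate the coordinates $i\ne j$ over $[-1,0)$. □

### 3.2 Near-optimal boxes

The next proposition needs no condition on the maximizers of $\mathbb EF$. Its proof turns a near-optimal box into the location of the optimum by modifying a few customers, and shows that the modified sample is about as likely as the original one.

**Proposition 3.2.** *Under Assumption 1, there is a constant $C_0$ with the following property. If $\eta\ge1$ and $H$ is a power of $1/2$ with*

$$C_0\,\eta^2\,\frac{\log M}{M}\le H\le\frac1{C_0},$$

*then the expected number of $H$-boxes containing an $\eta$-optimal point is $O(1)$.*

*Proof.* We choose $C_0$ last. The hypothesis gives $\eta\le\sqrt M$ and $H\ge1/M$. There are thus at most $M^J$ boxes, and we may disregard events of probability $O(M^{-J})$.

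*Step 1: near-optimal prices are bounded away from zero.* Let $\tau>0$ be a constant with $2\tau\le\min\{1,p_1^U,\dots,p_J^U\}$. Suppose $p_j<\tau$, and put $p_i'=\max\{p_i,2\tau\}$ for all products $i$.

A customer who paid at least $2\tau$ at $p$ pays no less at $p'$, and every purchase at $p'$ costs at least $2\tau$. A customer can therefore pay less at $p'$ only by ceasing to buy. This loses at most $2\tau$ and requires $v_{im}\in[0,2\tau)$ for some $i$. By Lemma 3.1(b), applied at the zero price vector, there are w.h.p. at most $C_1\tau M$ such customers, with $C_1$ independent of $\tau$.

By Lemma 3.1(c) and condition 3, each product $j$ has w.h.p. at least $\kappa M/(2K)$ captives with $v_{jm}\ge\bar p$. Each of them pays at least $\tau$ more at $p'$. For a small enough constant $\tau$,

$$F(p')-F(p)\ge\frac{\kappa\tau M}{2K}-2C_1\tau^2M\ge\frac{\kappa\tau M}{4K}>\eta .$$

So w.h.p. every $\eta$-optimal point has all its coordinates at least $\tau$.

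*Step 2: marking.* Independently, give each captive $m$ of $j$ with $v_{jm}\le\bar p+1$ the mark $j$ with probability $\kappa/\rho_{jm}(v_{jm})$. W.h.p. each mark is carried by $\Omega(M)$ customers. Condition on such marks and on the data of all unmarked customers. The reservation prices of the marked customers are then independent and uniform on $[0,\bar p+1]$, and

$$F(p)=F_0(p)+\sum_jp_j\,\#\{m\text{ marked }j: v_{jm}\ge p_j\}$$

for a fixed function $F_0$.

*Step 3: moving customers.* Fix an $H$-box $B=\prod_j[t_j,t_j+H_j]$, with $H_j=w_jH$, that meets $[\tau,\infty)^J$. Let $B^+=\prod_j[t_j-H_j,t_j+2H_j]$. Define two events:

- $\mathcal N_B$: the set $B\cap[\tau,\infty)^J$ contains an $\eta$-optimal point.
- $\mathcal O_B$: every maximizer of $F$ lies in $B^+$.

For large $C_0$ we have $H_j\le\tau/(4J)$. The *left bin* $[t_j-H_j,t_j)$ and the *right bin* $[t_j+H_j,t_j+2H_j)$ then lie in $[0,\bar p+1]$. Let $X_j$ and $Y_j$ count the customers marked $j$ whose reservation prices are in these bins.

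Put $s=\lceil4\eta/\tau\rceil$ and suppose $X_j\ge s$ for all $j$. For each $j$, select $s$ of the customers in the left bin uniformly at random, and redraw their reservation prices independently and uniformly in the right bin.

Suppose $\mathcal N_B$ held before this move, with $\eta$-optimal point $p$. The move raises $F(p)$ by $s\sum_jp_j$. At a point $p'\notin B^+$, some coordinate $i$ lies outside $[t_i-H_i,t_i+2H_i]$, so the customers marked $i$ pay the same as before. Hence $F(p')$ rises by at most

$$s\sum_{j\ne i}(p_j+2H_j)\le s\sum_jp_j-\frac{s\tau}2\le s\sum_jp_j-2\eta .$$

After the move, $p$ is strictly better than every point outside $B^+$, so $\mathcal O_B$ holds.

*Step 4: comparing probabilities.* The counts $X_j$ and $Y_j$ have the same mean $\nu_j=\Omega(MH)=\Omega(C_0s^2\log M)$. Call $\xi=(X_j,Y_j)_j$ *typical* if each count is within $\Delta_j=C_2\sqrt{\nu_j\log M}$ of its mean. We choose $C_2$, independently of $C_0$, so that $\xi$ is atypical with probability $O(M^{-J})$.

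For typical $\xi$ and large $C_0$ we have $X_j\ge s$. Replacing $(X_j,Y_j)$ by $(X_j-s,Y_j+s)$ multiplies its multinomial probability by

$$\frac{X_j!\,Y_j!}{(X_j-s)!\,(Y_j+s)!}\ge\Big(\frac{\nu_j-\Delta_j-s}{\nu_j+\Delta_j+s}\Big)^s\ge1-\frac{2s(\Delta_j+s)}{\nu_j}\ge\frac12 .$$

The shifted count vector $\xi'$ thus satisfies $\mathbb P(\xi')\ge2^{-J}\mathbb P(\xi)$.

Given the counts, the allocation of the marked customers to the two bins and the remainder is uniform. Their positions are independent and uniform within these parts. The move preserves both properties, so it carries the law given $\xi$ to the law given $\xi'$. By Step 3, $\mathbb P(\mathcal O_B\mid\xi')\ge\mathbb P(\mathcal N_B\mid\xi)$. Since $\xi\mapsto\xi'$ is injective, summing over typical $\xi$ gives

$$\mathbb P(\mathcal N_B)\le2^J\,\mathbb P(\mathcal O_B)+O(M^{-J}).$$

A maximizer exists and belongs to at most $4^J$ of the sets $B^+$. Hence $\sum_B\mathbb P(\mathcal N_B)\le8^J+O(1)$. Together with Step 1, this proves the claim. □

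## 4 Anchored breakpoint algorithm

This section makes no probabilistic assumption. We keep the idea of the BEA, which introduces the products from the cheapest to the most expensive and prices each at a breakpoint. We add the requirement that every product priced below its upper bound keeps a customer who justifies its price.

A *partial vector* gives feasible prices to a set $S$ of products, and the other products are withdrawn. A *witness* of $j\in S$ is a customer who chooses $j$ and is indifferent between $j$ and another alternative. By the tie-breaking rule, that alternative precedes $j$. The vector is *anchored* if every $j\in S$ with $p_j<p_j^U$ has a witness.

The following is a variant of Proposition 4.1 of Haering et al. (2023).

**Proposition 4.1.** *Some optimal solution of the CPP is anchored.*

*Proof.* The optimal solutions form a compact set, so one of them maximizes $\sum_jp_j$. Suppose that $p_j<p_j^U$ in this solution and that $j$ has no witness. All buyers of $j$ then strictly prefer it, and they keep it after a small increase of $p_j$. For every other customer, the previous choice remains best at an unchanged price, so their payment does not fall. We obtain an optimal solution with a larger sum, a contradiction. □

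We next count the anchored vectors. The argument adapts the comparison of equilibria in matching markets by Demange & Gale (1985). For equal price coefficients, the same binomial coefficient is familiar from tropical hyperplane arrangements (Develin & Sturmfels, 2004).

**Proposition 4.2.** *If $M'$ customers are active in $P$, there are at most $\binom{M'+|S|}{|S|}$ anchored vectors on $S$.*

*Proof.* Given an anchored vector, assign a *token* to each $j\in S$. It is a dummy labeled $j$ if $p_j=p_j^U$, and a witness of $j$ otherwise. Witnesses are active, and each customer chooses one alternative. The tokens therefore form a subset of size $|S|$ of a ground set of size $M'+|S|$. We show that this subset determines the vector.

Suppose $p\ne p'$ have the same set of tokens. By symmetry, assume that $T=\{j:p_j<p_j'\}$ is nonempty. The dummies agree, so no product of $T$ is at its upper bound in either vector. Let $W$ be the set of the $|T|$ customers who are the tokens of $T$ under $p'$.

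From $p'$ to $p$, every available product in $T$ becomes strictly more attractive, and no other alternative does. Hence, at $p$, all best alternatives of each member of $W$ lie in $T$. These customers are also tokens under $p$, so they are exactly the tokens of $T$ under $p$.

Let $j$ be the first product of $T$ in the order at $p$. Its token belongs to $W$ and is indifferent between $j$ and an earlier alternative. That alternative is outside $T$, a contradiction. □

Withdrawing the last product of an anchored vector leaves an anchored vector, since the other products keep their witnesses. The anchored vectors thus form a tree rooted at the empty vector.

To find the children of $(S,p)$, take $i\notin S$. Let the breakpoint $y_m$ be the price at which $U_{im}$ equals the current best utility of customer $m$, with $y_m=-\infty$ if $i\notin C_m$. If $i$ is added last at price $y$, it attracts exactly the customers with $y_m\ge y$. The extension is therefore a child if and only if:

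1. $y\in[p_i^L,p_i^U]$ and $i$ comes last in the resulting order;
2. $y=p_i^U$ or $y$ is a breakpoint;
3. every $j\in S$ with $p_j<p_j^U$ has a witness $m$ with $y_m<y$.

**Algorithm 1: Anchored breakpoint algorithm**

```
Function enumerate(S, p):
    for each product i not in S do
        compute and sort the breakpoints y_m
        Y ← distinct prices y satisfying conditions 1–3
        if |S| = J − 1 then
            evaluate all y in Y; compare the best with the incumbent
        else
            for y in Y do enumerate(S ∪ {i}, (p, y))

call enumerate on the empty vector and return the incumbent
```

**Proposition 4.3.** *Algorithm 1 solves every instance in time*

$$O\Big(J^2\Big(1+\frac J{M+J}\Big)^{J-1}\binom{M+J}J\log M\Big),$$

*with an absolute implied constant. For $M\ge J^2$, this is $O(J^2M^J\log M/J!)$. For fixed $J$, on a box with $M'$ active customers, the time is $O((M'+1)^JM\log M)$.*

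*Proof.* The algorithm reaches every anchored vector once, so it is correct by Proposition 4.1.

At each call we store the choices, best utilities and witnesses, updated from the parent in time $O(M+J)$. Condition 3 is a single lower bound on $y$, found within the same time. For the last product, the change in revenue is the sum of $y$ minus the current payment over all customers with $y_m\ge y$. Prefix sums give it for all $y$ at once. Each pair of a call and a product therefore costs $O((M+J)\log M)$.

Let $\lambda=J/(M+J)$. For $s<J$ we have $\binom{M+s}s\le\lambda\binom{M+s+1}{s+1}$. By Proposition 4.2, the number of pairs is at most

$$\sum_{s=0}^{J-1}(J-s)\binom Js\binom{M+s}s\le J\binom{M+J}J\sum_{s=0}^{J-1}\binom{J-1}s\lambda^{J-s}=J\lambda(1+\lambda)^{J-1}\binom{M+J}J .$$

This gives the first bound. If $M\ge J^2$, then $(1+\lambda)^{J-1}<3$ and $\binom{M+J}J<3M^J/J!$, which gives the second. The third follows by using $M'$ in Proposition 4.2. □

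The exponent in this bound is still $J$. The next statement, proved in Appendix A, shows that it cannot be made independent of $J$ in the worst case under a standard hypothesis.

**Proposition 4.4.** *Unless the Exponential Time Hypothesis fails, the CPP cannot be solved in time $g(J)M^{o(J)}$ for any computable $g$. This holds even when all $\beta_{im}=-1$ and all data are integers of absolute value at most $M$.*

## 5 Spatial Branch and Bound algorithm

Fix $J$ and an integer $k\ge1$. The algorithm refines boxes level by level. In each box it does the following:

1. It fits a polynomial of degree at most $k$ in each variable to each demand $D_j$.
2. It computes a bound on the error of this fit that is valid at every point of the box.
3. It derives lower and upper bounds on the best revenue in the box.

The second step is the difficult one, since the demand can have of order $M^J$ pieces. Sections 5.1 and 5.2 carry it out in almost linear time for arbitrary data. Section 5.3 shows that the resulting bounds are tight under Assumption 1.

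### 5.1 Approximating the demand

We use the following form of Smolyak's construction. For a vector $\mathbf l$ of nonnegative integers, $|\mathbf l|$ denotes the sum of its entries.

**Lemma 5.1.** *For $1\le i\le d$ and $l\ge0$, let $u_i,u_{i,l}\in[0,1]$, and put $u_{i,-1}=0$. Suppose that $g_{i,0}\ge1$ and that $g_{i,l}\ge\max\{|u_i-u_{i,l}|,|u_{i,l}-u_{i,l-1}|\}$ for all $l\ge0$. Then, for every integer $L\ge0$,*

$$\Big|\prod_iu_i-\sum_{|\mathbf l|\le L}\prod_i(u_{i,l_i}-u_{i,l_i-1})\Big|\le d\sum_{|\mathbf l|=L}\prod_ig_{i,l_i}.$$

*Proof.* Define

$$\Sigma_r=\sum_{l_1+\dots+l_r\le L}\ \prod_{i\le r}(u_{i,l_i}-u_{i,l_i-1})\prod_{i>r}u_i .$$

The left-hand side is $|\Sigma_0-\Sigma_d|$. In $\Sigma_r$, the sum over $l_r$ telescopes to $u_{r,L'}$, where $L'=L-l_1-\dots-l_{r-1}$. Thus $\Sigma_{r-1}-\Sigma_r$ has one term for each $(l_1,\dots,l_{r-1})$, in which the $r$th factor is $u_r-u_{r,L'}$. This term is bounded in absolute value by $\prod_ig_{i,l_i}$ for $\mathbf l=(l_1,\dots,l_{r-1},L',0,\dots,0)$. These vectors are distinct and satisfy $|\mathbf l|=L$. Summing over $r$ proves the lemma. □

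Fix an $h$-box $B$ and parametrize it by $p_i=t_i+hw_ix_i$ with $x\in[0,1]^J$. Put $x_0=0$ and $L=\lceil\log_4M\rceil$. Fix a product $j$. Sums over $m$ now range over the customers with $j\in C_m$, and $i$ ranges over the $J$ alternatives other than $j$.

If $i$ is available to $m$, then $U_{jm}-U_{im}=\gamma-\alpha x_j+\alpha'x_i$, where $\alpha>0$, $\alpha'\ge0$ and $\alpha+\alpha'\le2\bar ph\|\beta_m\|$. We take $\alpha'=0$ for $i=0$. Dividing by $\alpha+\alpha'$ gives

$$\phi_{mi}(x)=b-x_j+a(x_i+x_j),\qquad 0\le a\le1 .$$

Since $|\phi_{mi}-b|\le1$ on the cube, we may clip $b$ to $[-2,2]$ without changing the sign of $\phi_{mi}$. If $i$ is unavailable, set $a=0$ and $b=2$.

We round $\phi_{mi}$ at level $l\ge0$, writing the product as a combination of three squares. Let

$$\hat a=\lfloor2^la\rfloor,\qquad \hat x_i=\lfloor2^lx_i\rfloor,\qquad \hat y=\hat x_i+\hat x_j,\qquad \sigma_l(n)=\lfloor n^2/2^{l+1}\rfloor,$$

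$$\Phi_{mil}(x)=\lfloor2^lb\rfloor-\hat x_j+\sigma_l(\hat a+\hat y)-\sigma_l(\hat a)-\sigma_l(\hat y).$$

The combination of the three $\sigma_l$ terms is within $2$ of $\hat a\hat y/2^l$, which is within $4$ of $2^la(x_i+x_j)$. The other two roundings cost at most $1$ each. Hence

$$|\Phi_{mil}-2^l\phi_{mi}|\le8. \tag{1}$$

Put $u_{mil}=\mathbf 1[\Phi_{mil}\ge0]$, $u_{mi,-1}=0$ and $g_{mil}=\mathbf 1[|\Phi_{mil}|\le24]$. For $|\mathbf l|\le L$, define the functions

$$T_{\mathbf l}=\sum_m\prod_iu_{mil_i},\qquad G_{\mathbf l}=\sum_m\prod_ig_{mil_i},$$

and let

$$\tilde D=\sum_m\sum_{|\mathbf l|\le L}\prod_i(u_{mil_i}-u_{mi,l_i-1}).$$

Expanding the products shows that $\tilde D$ is a signed sum of $O(L^J)$ functions $T_{\mathbf l}$.

**Lemma 5.2.** *For every instance, $|D_j-\tilde D|\le J\sum_{|\mathbf l|=L}G_{\mathbf l}$ on the whole cube. After preprocessing in time $M(\log M)^{O(1)}$, the functions $\tilde D$ and $G_{\mathbf l}$ can be evaluated at any point in time $(\log M)^{O(1)}$.*

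*Proof.* Let $u_{mi}(x)$ indicate that $m$ ranks $j$ above $i$, with ties broken as in Section 2. Then $D_j=\sum_m\prod_iu_{mi}$. Since $|\phi_{mi}|\le3$, inequality (1) gives $g_{mi0}=1$.

If $g_{mil}=0$, then $l\ge1$ and $2^l|\phi_{mi}|>16$. By (1), the numbers $\phi_{mi}$, $\Phi_{mil}$ and $\Phi_{mi,l-1}$ then have the same nonzero sign, so $u_{mi}=u_{mil}=u_{mi,l-1}$. Lemma 5.1 therefore applies to each customer, and summing over $m$ gives the inequality.

For the computation, write $\Phi_{mil}(x)=\psi_l(z+q)$, where $\psi_l(n_1,n_2)=\sigma_l(n_1)+n_2$ and

$$z=\big(\hat a,\ \lfloor2^lb\rfloor-\sigma_l(\hat a)\big),\qquad q=\big(\hat y,\ -\hat x_j-\sigma_l(\hat y)\big).$$

The vector $z$ does not depend on $x$, and $q$ does not depend on the customer. Both have integer entries of size $O(2^l)$.

Given $\mathbf l$, concatenate the $J$ vectors $z$ of each customer and form their histogram. This is an array of dimension $2J$ with $O(4^{|\mathbf l|})=O(M)$ entries. As a function of the concatenated vectors $q$, each of $T_{\mathbf l}$ and $G_{\mathbf l}$ is the correlation of this histogram with an explicit zero-one array of size $O(M)$.

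After padding the arrays, such a correlation is one product of polynomials of degree $O(M)$. This takes $O(M\log M\log\log M)$ exact operations (Cantor & Kaltofen, 1991). There are $O(L^J)$ vectors $\mathbf l$. An evaluation needs only table lookups and floors of polynomially bounded numbers, which can be found by binary search. □

### 5.2 Certified bounds

Let $Q_j$ be the polynomial of degree at most $k$ in each variable that agrees with $D_j$ at the nodes $\{0,\frac1k,\dots,1\}^J$. It is computed in time $O(M)$. Write $\|Q_j\|$ for the sum of the absolute values of its nonconstant coefficients.

We test the fit on a sparse grid $\mathcal X$. A point $x\in[0,1]^J$ belongs to $\mathcal X$ if $2^Lx_j$ is an integer and there are levels $n_i\ge0$, of sum at most $L$, such that $2^{n_i}x_i$ is an integer for every product $i\ne j$. Thus $|\mathcal X|=O(4^LL^{J-1})=O(ML^{J-1})$. Put $\Gamma=J(2k)^J(L+1)^J$ and

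$$E_j=\Gamma\Big(\max_{|\mathbf l|=L}\max_{\mathcal X}G_{\mathbf l}+\max_{\mathcal X}|\tilde D-Q_j|+2^{-L}\|Q_j\|\Big). \tag{2}$$

**Proposition 5.3.** *For every instance, $|D_j-Q_j|\le E_j$ on the whole box $B$. In time $M(\log M)^{O(1)}$, one can compute numbers*

$$\underline o(B)\le\max_BF\le\overline o(B)\qquad\text{with}\qquad\overline o(B)-\underline o(B)\le\bar p\Big(1+2\sum_jE_j\Big).$$

*Proof.* Let $\mathcal R_{i,l}$ act on functions on the cube by rounding the argument $x_i$ down to a multiple of $2^{-l}$, and let $\mathcal R_{i,-1}=0$. With $i$ ranging over the $J-1$ products other than $j$, define

$$\mathcal S=\mathcal R_{j,L}\sum_{|\mathbf n|\le L}\prod_i(\mathcal R_{i,n_i}-\mathcal R_{i,n_i-1}).$$

We first show that $\mathcal S\tilde D=\tilde D$. The function $T_{\mathbf l}$ depends on $x_i$ only through $\lfloor2^{l_i}x_i\rfloor$, and on $x_j$ only through $\lfloor2^Lx_j\rfloor$. In $\mathcal ST_{\mathbf l}$, the terms with some $n_i>l_i$ therefore vanish. Every $\mathbf n$ with $n_i\le l_i$ for all $i$ occurs in the sum, and these terms telescope to $T_{\mathbf l}$. By linearity $\mathcal S\tilde D=\tilde D$, and so

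$$D_j-Q_j=(D_j-\tilde D)+\mathcal S(\tilde D-Q_j)+(\mathcal SQ_j-Q_j).$$

We bound these three terms by the three terms of (2).

First, $G_{\mathbf l}$ depends on $x$ through the same roundings as $T_{\mathbf l}$, so it takes all its values on $\mathcal X$. Lemma 5.2 then bounds the first term.

Second, a value of $\mathcal S(\tilde D-Q_j)$ is a signed sum of at most $2^{J-1}(L+1)^{J-1}\le\Gamma$ values of $\tilde D-Q_j$ on $\mathcal X$.

Third, $\mathcal S$ reproduces constants. For any other monomial of $Q_j$, apply Lemma 5.1 to its $J-1$ factors in the variables $x_i$, $i\ne j$, with $u_{i,l}$ the factor at the rounded argument and $g_{i,l}=k2^{-l}$. Rounding $x_j$ adds an error of at most $k2^{-L}$. The total error for the monomial is at most

$$\big((J-1)(L+1)^{J-2}k^{J-1}+k\big)2^{-L}\le\Gamma2^{-L}.$$

This proves $|D_j-Q_j|\le E_j$. By Lemma 5.2, $E_j$ can be computed in the stated time.

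Now put $Q=\sum_jp_jQ_j$, so that $|F-Q|\le\bar p\sum_jE_j$ on $B$. The degree and the number of variables of $Q$ are fixed. By quantifier elimination over the reals (Tarski, 1951), the statement "$Q(x)\ge y$ for some $x\in[0,1]^J$" is equivalent to a fixed Boolean combination of polynomial inequalities in $y$ and the coefficients of $Q$. It can thus be tested in $O(1)$ operations.

Since $|Q|=O(\bar pM)$ on the cube, $O(\log M)$ bisection steps locate $\max_BQ$ in an interval of length $\bar p$. Widening this interval by $\bar p\sum_jE_j$ on both sides gives the bounds. □

### 5.3 Tightness of the bounds

**Proposition 5.4.** *Under Assumption 1, w.h.p. every $h$-box $B$ with $h\ge1/(2M)$ has $O(Mh+\log M)$ active customers and satisfies*

$$\overline o(B)-\underline o(B)=O\big(\theta_h\log^{2J+1}M\big),\qquad\theta_h=\sqrt{Mh}+Mh^{k+1}.$$

*Proof.* There are polynomially many boxes, grid points and vectors $\mathbf l$, so we may treat each separately. The bound on active customers follows from Lemma 3.1(b). We estimate the three quantities in (2), noting that $\theta_h\ge1/2$.

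*The counts $G_{\mathbf l}$.* Let $|\mathbf l|=L$ and $I=\{i:l_i\ge6\}$. Then $\sum_{i\in I}l_i\ge L-5J>0$ for large $M$. If $m$ contributes to $G_{\mathbf l}(x)$, then (1) gives $|\phi_{mi}(x)|\le32\cdot2^{-l_i}\le1/2$ for all $i\in I$. For these $i$ we have $|b|\le3/2$, so $i$ is available and $b$ was not clipped. Hence

$$|U_{jm}-U_{im}|\le64\,\bar p\,h\,2^{-l_i}\|\beta_m\|\qquad\forall i\in I .$$

By Lemma 3.1(b), this has probability $O(h^{|I|}2^{-L})=O(h/\sqrt M)$. So w.h.p. $G_{\mathbf l}(x)=O(h\sqrt M+\log M)=O(\theta_h\log M)$.

*The fit.* The difference $D_j(x)-D_j(0)$ is a sum of independent terms in $\{-1,0,1\}$, which vanish for inactive customers. Its variance is $O(Mh)$. W.h.p. it is therefore within $O(\sqrt{Mh}\log M)$ of its mean at all points of $\mathcal X$ and at all interpolation nodes.

By Lemma 3.1(a) and Taylor's theorem, $\mathbb ED_j$ is within $O(Mh^{k+1})$ of a polynomial of degree at most $k$ on $B$. Adding the constant $D_j(0)-\mathbb ED_j(0)$ gives a polynomial $Q'$ with $|D_j-Q'|=O(\theta_h\log M)$ on $\mathcal X$ and at the nodes. Interpolation reproduces $Q'$ and has bounded norm, so $|D_j-Q_j|=O(\theta_h\log M)$ on $\mathcal X$. With Lemma 5.2 and the bound on $G_{\mathbf l}$, we obtain

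$$\max_{\mathcal X}|\tilde D-Q_j|=O(\Gamma\theta_h\log M).$$

*The coefficients.* The nonconstant coefficients of $Q_j$ are fixed linear combinations of the values $D_j(x)-D_j(0)$ at the nodes. These values are bounded by the number of active customers. Hence $2^{-L}\|Q_j\|=O(h\sqrt M+\log M)=O(\theta_h\log M)$.

Thus $E_j=O(\Gamma^2\theta_h\log M)$. Since $\Gamma=O(\log^JM)$, Proposition 5.3 gives the claim. □

### 5.4 The algorithm and its complexity

**Algorithm 2: Spatial Branch and Bound with certified polynomial bounds**

```
h ← 1;  Ω ← {P}
while h > 1/M do
    compute lower(B) and upper(B) for all B in Ω      (Proposition 5.3)
    LB ← maximum of lower(B) over Ω
    delete from Ω every B with upper(B) < LB
    replace each remaining box by its 2^J sub-boxes;  h ← h/2
run Algorithm 1 on every box of Ω and return the best solution
```

The algorithm uses only the simulated data. It needs neither $f$ nor the constants of Assumption 1.

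**Theorem 5.5.** *Fix $J\ge2$ and $k\ge1$. Algorithm 2 returns an optimal solution of every instance of the CPP. Under Assumption 1, its expected running time is at most*

$$M^{1+J/(2k+1)}(\log M)^{O(1)}.$$

*In particular, for any $\epsilon>0$, choosing $2k+1>J/\epsilon$ gives expected time $O((NR)^{1+\epsilon})$.*

*Proof.* By Proposition 5.3, we always have $\mathrm{LB}\le F^*$, and a box containing a maximizer has $\overline o(B)\ge F^*$. Such a box is never deleted. Proposition 4.3, applied to the final boxes, shows that the output is optimal.

On any input there are $O(M^J)$ boxes, and each costs $O(M^{J+1})$. Let $\mathcal E$ be the event of Proposition 5.4, with constants chosen so that it fails with probability $O(M^{-2J-1})$. Its complement contributes $O(1)$ to the expected time.

On $\mathcal E$, each final box has $1/(2M)<h\le1/M$ and thus $O(\log M)$ active customers. By Propositions 4.3 and 5.3, every box then costs $M(\log M)^{O(1)}$. Apart from the root, each processed box is one of the $2^J$ children of a surviving box. There are $O(\log M)$ levels, so it remains to count the survivors at each level.

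Let $h_0=M^{-1/(2k+1)}$. A level with $h>h_0$ has at most $M^{J/(2k+1)}$ boxes in total.

Consider a level with $1/M<h\le h_0$. Here $Mh^{k+1}\le\sqrt{Mh}$. On $\mathcal E$, all gaps $\overline o-\underline o$ at this level are therefore at most $\eta/2$, where $\eta=C\sqrt{Mh}\,\log^{2J+1}M$ for a constant $C\ge1$. A box containing a maximizer is present, so $\mathrm{LB}\ge F^*-\eta/2$. Every survivor $B$ thus satisfies

$$\max_BF\ge\overline o(B)-\eta/2\ge\mathrm{LB}-\eta/2\ge F^*-\eta .$$

Let $H$ be the smallest power of $1/2$ that is at least $C_0\eta^2\log M/M$. Then $h\le H=O(h\log^{4J+3}M)$. Since $h\le h_0$, we have $H\le1/C_0$ for large $M$.

On $\mathcal E$, each survivor lies in an $H$-box that contains an $\eta$-optimal point, and each $H$-box consists of $(H/h)^J$ boxes of the current level. By Proposition 3.2,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\#\text{survivors}\big]=O\big((H/h)^J\big)=O\big(\log^{J(4J+3)}M\big).$$

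Summing over the levels completes the proof. □

Alternating the operations of Algorithms 1 and 2, and stopping when either finishes, gives a single algorithm with both the expected time of Theorem 5.5 and the worst-case time of Proposition 4.3.

## 6 Conclusions

For a fixed number of products and independent draws from a model satisfying Assumption 1, the simulated CPP can be solved exactly in almost linear expected time. The simulation noise leaves few near-optimal boxes, and sparse grids certify that the others can be discarded. For arbitrary inputs, anchoring improves the dependence of the BEA bound on $J$, while the worst-case exponent remains $J$.

The results are theoretical. The constants and logarithmic factors in Theorem 5.5 grow quickly with $J$ and $1/\epsilon$, and we have not tested the algorithms numerically. The analysis does not cover capacity constraints or dependent draws such as Halton sequences. Extending it to these settings, and finding a practical version of the bound in Section 5.2, are natural next steps.

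## A Proof of Proposition 4.4

Under the Exponential Time Hypothesis, no algorithm decides whether a graph on $n$ vertices has a $J$-clique in time $g(J)n^{o(J)}$ for a computable $g$ (Chen et al., 2006). We reduce this problem, for $2\le J\le n$, to a CPP with $J$ products and $n^{O(1)}$ customers.

*Encoding the graph.* For a vertex $u\in\{1,\dots,n\}$, let $\pi(u)=2nu^2+u$. The difference $\pi(v)-\pi(u)$ determines both $v-u$ and $v^2-u^2$, so a nonzero difference determines $(u,v)$. Put $W=3n^3$ and $T=(J+1)W$, and define

$$A_i=\{iW+\pi(u):1\le u\le n\},\qquad A_{ij}=\{(j-i)W+\pi(v)-\pi(u):u,v\text{ adjacent}\}\quad(i<j).$$

Restrict $p_i$ to $[\min A_i,\max A_i]$. All prices, and all differences $p_j-p_i$ with $i<j$, then lie in $[1,T]$. A $J$-clique exists if and only if some $p$ satisfies $p_i\in A_i$ for all $i$ and $p_j-p_i\in A_{ij}$ for all $i<j$.

*Thresholds.* Given a set $A\subseteq\{1,\dots,T\}$ and a positive integer $Z$, choose a multiset of thresholds in $A$ such that, for each $d\in A$, exactly $\lceil Z/d\rceil$ of them are at least $d$. It has at most $Z$ elements. Let $\varphi_{A,Z}(y)$ be $y$ times the number of thresholds that are at least $y$. For integers $y\in[1,T]$,

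$$Z\le\varphi_{A,Z}(y)\le Z+T\quad\text{if }y\in A,\qquad\varphi_{A,Z}(y)\le Z-Z/T+T\quad\text{if }y\notin A. \tag{3}$$

For the second bound, let $d\ge y+1$ be the next element of $A$, so that $\varphi_{A,Z}(y)\le(d-1)(Z/d+1)$. If there is no such element, the value is zero.

*Customers.* Let $Z=2J^2T^2$ and $Z'=JTZ$, and set all price coefficients to $-1$.

For $i<j$ and each threshold $d$ of $(A_{ij},Z)$, create a customer with choice set $\{i,j\}$, $c_i=2T$ and $c_j=2T+d$. This customer pays $p_i+(p_j-p_i)\mathbf 1[p_j-p_i\le d]$. Let $\Lambda_i\le JZ$ be the number of these customers whose cheaper product is $i$.

For each threshold $d$ of $(A_i,Z')$, create a customer with choice set $\{i\}$ and reservation price $d$. At least $Z'/T=JZ$ of them have $d=p_i^U$ and always buy. Delete $\Lambda_i$ of those. The total revenue is then

$$F(p)=\sum_i\varphi_{A_i,Z'}(p_i)+\sum_{i<j}\varphi_{A_{ij},Z}(p_j-p_i).$$

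The number of customers satisfies $JZ\le M\le JZ'+J^2Z=n^{O(1)}$, and all data are at most $3T\le M$ in absolute value.

*Correctness.* Let $\Theta=JZ'+\binom J2Z$. If a $J$-clique exists, then $F^*\ge\Theta$ by (3).

Otherwise, take an anchored optimal solution. Each of its prices is an integer upper bound or differs by an integer from the price of an earlier alternative. By induction along the order, all its prices are integers. At least one of the at most $J^2$ terms of $F$ has its argument outside the corresponding set. By (3),

$$F^*\le\Theta-Z/T+J^2T<\Theta .$$

Solving the CPP thus decides whether the graph has a $J$-clique. □
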